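\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\oor}{\ \mathit{or}\ }
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Ub}{\overline{U}}

\begin{document}
\title{A Short Proof of the Splitting Set Theorem\\ for Epistemic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epistemic specifications extend disjunctive logic programs with operators
that inspect all belief sets at once. In 2000 Watson stated a splitting set
theorem for them under Gelfond's original semantics: if a program is safe
with respect to a splitting set, its consistent world views can be assembled
from a bottom and a top. We give a short, self-contained proof. A subjective
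literal sees only one of the two projections of a collection of sets, and a
single computation of these projections yields both halves of the theorem.
Finiteness is never used, so the theorem also holds for infinite programs
when safety is required of infinite collections as well. Rules with empty
heads are read in accordance with Watson's rewriting of them, a choice that
matters only for the empty world view.
\end{abstract}

\section{Introduction}

A reasoner with incomplete information often has to act on what it does or
does not know. Extended disjunctive logic programs \cite{GL91} represent such
information by having several belief sets, but their rules cannot ask what
these sets have in common. Gelfond's epistemic specifications
\cite{Gel91,Gel94} add this ability. Their models, called world views, are
fixpoints on collections of belief sets, and are hard to find directly.

For ordinary programs, Lifschitz and Turner \cite{LT94} showed that belief
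sets can be found one layer at a time. Watson \cite{Wat00} stated the
corresponding theorem for finite epistemic specifications, under a hypothesis
that he called safety. His paper does not print a proof, and we know of no
published one. (We have not had access to his theses.)

The closest proof that we know is that of Cabalar, Fandinno and Fari\~nas del
Cerro \cite{CFF21}, whose notion of splitting is studied further in
\cite{Fan19,CF24}. Their theorem is a different one. It needs no safety, but
the top may mention the bottom only inside subjective literals, which makes a
world view the full product of a bottom view and a top view. In Watson's
theorem each belief set of the bottom has a top of its own, and a world view
need not be a product. For autoepistemic logic, splitting under a consistency
hypothesis similar to safety appears in \cite{GP92,VGD06}; the second of these
papers also passes through product structures.

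We take two ideas from \cite{CFF21}: to apply ordinary splitting after the
subjective literals have been evaluated, and to factor that evaluation through
two projections. To these we add the observation that the product, although it
need not be a world view, has the right projections and can therefore be
supplied to the safety hypothesis. With it, both halves of Watson's theorem
follow from one short lemma. The proof has no induction and relies on no
outside result. In particular, we prove the Lifschitz--Turner theorem, which
\cite{CFF21} invokes, in the form that we need.

Section 2 fixes the syntax and semantics. Section 3 states and proves the
theorem. Section 4 comments on infinite programs and on our reading of rules
with empty heads.

\section{Epistemic Specifications}

An \emph{objective literal} is a ground atom $p$ or its classical negation
$\neg p$; these two are \emph{contrary}. The set of all objective literals of
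the language, which has at least one atom, is $\Lit$. A subset of $\Lit$ is
\emph{consistent} if it contains no contrary pair. The \emph{subjective
literals about} an objective literal $L$ are $KL$, $ML$, $\neg KL$ and
$\neg ML$. A \emph{collection} is a set, possibly empty, of subsets of $\Lit$.

\subsection{Syntax}

A \emph{program}, or \emph{epistemic specification}, is a set of rules
\[
F_1 \oor \dots \oor F_n \leftarrow G_1,\dots,G_k,\ \no G_{k+1},\dots,\no G_m ,
\]
in which $G_1,\dots,G_k$ are objective or subjective literals and the other
literals are objective. The \emph{head} is $\{F_1,\dots,F_n\}$, and the
expressions to the right of the arrow are the \emph{body elements}. An
objective literal \emph{occurs} in a rule if it appears there, possibly under
$\mathit{not}$, $K$ or $M$. A program without subjective literals is
\emph{objective}.

\subsection{Semantics}

In a collection $V$, the literal $KL$ is true if $L$ belongs to every member
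of $V$, and $ML$ is true if $L$ belongs to some member. The literals $\neg KL$
and $\neg ML$ have the opposite values.

Every transformation of programs in this paper is of one kind. Given truth
values for some class of body elements, we \emph{evaluate} that class by
deleting each rule with a false element and erasing the true elements from the
remaining rules. Evaluations of disjoint classes commute. For a collection
$V$, the program $\Pi^V$ results from evaluating all subjective literals of
$\Pi$ in $V$. For an objective program $P$ and a set $A\subseteq\Lit$, the
program $P^A$ results from evaluating all elements $\no L$, with $\no L$ true
iff $L\notin A$.

A set is \emph{closed} under an objective program without $\mathit{not}$ if it
meets the head of every rule whose body it contains. A set $A$ is a
\emph{belief set} of an objective program $P$ if it is minimal in the family
consisting of $\Lit$ and the consistent sets closed under $P^A$. When heads are
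nonempty, $\Lit$ is itself closed and this is the definition in \cite{Wat00}.
For empty heads it agrees, up to the auxiliary atom, with the rewriting given
there, which uses the head $\neg\mathit{true}$ and the fact $\mathit{true}$.

Write $\ans(P)$ for the collection of belief sets of $P$, and
$\cons(P)=\ans(P)\setminus\{\Lit\}$ for the consistent ones. A collection $W$
is a \emph{world view} of $\Pi$ if $W=\ans(\Pi^W)$. It is \emph{consistent} if
$\Lit\notin W$.

We need two consequences of the definition of a belief set.
\begin{itemize}
\item[(F1)] A consistent set $A$ is a belief set of $P$ iff it is a minimal set
closed under $P^A$. In that case it consists of head literals of $P$.
\item[(F2)] If $\cons(P)\neq\emptyset$, then $\Lit\notin\ans(P)$. If
$\Lit\notin\ans(P)$ and $P'\subseteq P$, then $\Lit\notin\ans(P')$.
\end{itemize}
For (F1), subsets of a consistent set are consistent, and a closed set stays
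closed when the literals that are in no head are discarded. For (F2),
$\Lit\notin\ans(P)$ says precisely that some consistent set is closed under
$P^{\Lit}$, the set of rules of $P$ without $\mathit{not}$. Any consistent
belief set is such a set, and a set that serves for $P$ serves for $P'$.

\section{Splitting Sets}

The following definitions are those of \cite{Wat00}, except that we do not
require programs, collections or families to be finite. For $U\subseteq\Lit$
let $\Ub=\Lit\setminus U$. The \emph{projections} of a collection $V$ are
\[
V|_U=\{A\cap U: A\in V\},\qquad V|_{\Ub}=\{A\setminus U: A\in V\}.
\]

\begin{definition}[Splitting Set]
A set $U\subseteq\Lit$ is a \emph{splitting set} of $\Pi$ if
\begin{itemize}
\item whenever the head of a rule meets $U$, all objective literals occurring
in that rule lie in $U$; and
\item in case $\Pi$ is not objective, $U$ contains the contrary of each of its
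members that occurs in $\Pi$.
\end{itemize}
The \emph{bottom} $\Pi_U$ consists of the rules in which only members of $U$
occur. The \emph{top} is $\Pi_{\Ub}=\Pi\setminus\Pi_U$. Thus no head in the
top meets $U$.
\end{definition}

\begin{definition}[Restricted Reduct]
The program $\Pi^{r(U,X)}$ results from $\Pi$ by evaluating, in the collection
$X$, the subjective literals about members of $U$.
\end{definition}

\begin{definition}[Partial Evaluation]
Suppose that $\Pi$ has no subjective literal about a member of $U$. The
program $e_U(\Pi,C)$ results from evaluating the body elements $L$ and $\no L$
with $L\in U$, where $L$ is true iff $L\in C$ and $\no L$ is true iff
$L\notin C$.
\end{definition}

With $\Pi$ and $U$ fixed, we denote the top that belongs to a collection $X$
and a set $C$ by
\[
T(X,C)=e_U\bigl(\Pi_{\Ub}^{r(U,X)},C\bigr).
\]

\begin{definition}[Multi-view]
A collection $Y$ is a \emph{multi-view} of a family $(\Pi_i)_{i\in I}$ if
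either $\bigcup_{i\in I}\cons(\Pi_i^Y)$ is nonempty and equal to $Y$, or this
union is empty and $Y=\{\Lit\}$. In the first case $Y$ is \emph{consistent}.
\end{definition}

The value in the second case, written $\{\{\Lit\}\}$ in \cite{Wat00}, is only
a marker.

\begin{definition}[Safe]
A program $\Pi$ is \emph{safe} with respect to a splitting set $U$ if, for
every collection $V$ with $V|_U\subseteq\ans(\Pi_U^V)$ and every
$C\in\ans(\Pi_U^V)$, the program $e_U(\Pi_{\Ub}^V,C)$ has a consistent belief
set.
\end{definition}

\begin{theorem}[Watson]\label{main}
Let $\Pi$ be safe with respect to a splitting set $U$.
\begin{enumerate}
\item Let $X$ be a consistent world view of $\Pi_U$, and let $Y$ be a
consistent multi-view of $(T(X,C))_{C\in X}$. If
\[
W=\{C\cup D:\ C\in X,\ D\in\ans(T(X,C)^Y),\ C\cup D\text{ is consistent}\}
\]
is nonempty, then $W$ is a consistent world view of $\Pi$.
\item Let $W$ be a consistent world view of $\Pi$. Then there are a world view
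$X$ of $\Pi_U$ and a multi-view $Y$ of $(T(X,C))_{C\in X}$ such that every
$A\in W$ satisfies
\[
A\cap U\in X\quad\text{and}\quad A\setminus U\in\ans(T(X,A\cap U)^Y).
\]
\end{enumerate}
\end{theorem}

We begin with objective programs. The first lemma is the splitting theorem of
\cite{LT94}, with the standard minimality argument.

\begin{lemma}\label{obj}
Let $P$ and $Q$ be objective programs such that only members of $U$ occur in
$P$ and no head of $Q$ meets $U$. Then $\cons(P\cup Q)$ consists of the
consistent unions $A=C\cup D$ with $C\in\cons(P)$ and $D\in\cons(e_U(Q,C))$.
In every such union, $C=A\cap U$ and $D=A\setminus U$.
\end{lemma}

\begin{proof}
The last sentence follows from (F1). So let $A$ be any consistent set, and put
$C=A\cap U$, $D=A\setminus U$ and $E=e_U(Q,C)$. For $C'\subseteq C$ and
$D'\subseteq D$:
\begin{itemize}
\item[(a)] $C'\cup D'$ is closed under $P^A$ iff $C'$ is closed under $P^C$,
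because only members of $U$ occur in $P$.
\item[(b)] $C\cup D'$ is closed under $Q^A$ iff $D'$ is closed under $E^D$,
because $E$ is $Q$ with the body elements over $U$ evaluated in $C$, and the
heads avoid $U$.
\item[(c)] If $A$ is closed under $Q^A$, so is $C'\cup D$, because a head that
meets $A$ meets $D$.
\end{itemize}
By (a) and (b), $A$ is closed under $(P\cup Q)^A$ iff $C$ is closed under
$P^C$ and $D$ under $E^D$. Assume that they are closed. By (F1), it remains to
show that $A$ is minimal iff $C$ and $D$ are. A smaller closed $C'$ gives a
smaller closed $C'\cup D$, by (a) and (c). A smaller closed $D'$ gives a
smaller closed $C\cup D'$, by (a) and (b). Conversely, if $C$ and $D$ are
minimal and $C'\cup D'$ is closed, then (a) forces $C'=C$, after which (b)
forces $D'=D$.
\end{proof}

Now let a collection $V$ have projections $X=V|_U$ and $Y=V|_{\Ub}$. A
subjective literal about $L$ has the same value in $V$ as in $X$ if $L\in U$,
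and the same value in $V$ as in $Y$ if $L\notin U$. Hence, as in
\cite[Lemma 1]{CFF21},
\begin{equation}\label{factor}
\Pi_U^V=\Pi_U^X
\qquad\text{and}\qquad
\Pi_{\Ub}^V=\bigl(\Pi_{\Ub}^{r(U,X)}\bigr)^Y .
\end{equation}
In particular, \emph{$\Pi^V$ depends only on the projections of $V$}. The next
lemma computes the projections of $\cons(\Pi^V)$. It is the only place where
safety is used.

\begin{lemma}\label{proj}
Suppose that $\Pi$ is not objective and is safe with respect to the splitting
set $U$. Let $V$ have projections $X$ and $Y$, and put $Z=\ans(\Pi_U^X)$. If
$X\subseteq Z$ and $\Lit\notin Z$, then
\begin{equation}\label{join}
\cons(\Pi^V)=\{C\cup D:\ C\in Z,\ D\in\cons(T(X,C)^Y)\},
\end{equation}
and the projections of this collection are $Z$ and
$\bigcup_{C\in Z}\cons(T(X,C)^Y)$.
\end{lemma}

\begin{proof}
By (\ref{factor}), $\ans(\Pi_U^V)=Z$. By (\ref{factor}) and the commuting of
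evaluations, $e_U(\Pi_{\Ub}^V,C)=T(X,C)^Y$. Every union $C\cup D$ in
(\ref{join}) is consistent: by (F1), $C$ consists of members of $U$ that occur
in $\Pi$, so their contraries lie in $U$, whereas $D$ avoids $U$. Thus
Lemma~\ref{obj}, applied to $\Pi_U^V$ and $\Pi_{\Ub}^V$, gives (\ref{join}),
and with it the second projection. Since $V|_U\subseteq\ans(\Pi_U^V)$, safety
provides at least one $D$ for every $C\in Z$. So the first projection is all
of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $\Pi$ is not objective.

\emph{Part 1.} The collections $X$ and $Y=\bigcup_{C\in X}\cons(T(X,C)^Y)$ are
nonempty. By (F1), the members of $X$ are subsets of $U$ and those of $Y$
avoid $U$. Therefore the product
\[
V=\{C\cup D: C\in X,\ D\in Y\}
\]
has projections $X$ and $Y$. Lemma~\ref{proj} applies to $V$ with $Z=X$. It
shows that $W=\cons(\Pi^V)$, and that $W$ too has projections $X$ and $Y$.
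Hence $\Pi^W=\Pi^V$ and $W=\cons(\Pi^W)$. Since $W$ is nonempty, (F2) gives
$W=\ans(\Pi^W)$.

\emph{Part 2.} Let $X$ and $Y$ be the projections of
$W=\ans(\Pi^W)=\cons(\Pi^W)$, and put $Z=\ans(\Pi_U^X)=\ans(\Pi_U^W)$. Then
$X\subseteq Z$ by Lemma~\ref{obj}, and $\Lit\notin Z$ by (F2), since
$\Pi_U^W\subseteq\Pi^W$. Lemma~\ref{proj} applies with $V=W$ and gives
\[
X=\ans(\Pi_U^X),\qquad Y=\bigcup_{C\in X}\cons(T(X,C)^Y).
\]
So $X$ is a world view of $\Pi_U$. If $W\neq\emptyset$, then $Y$ is nonempty,
hence a multi-view, and (\ref{join}) decomposes each $A\in W$ as required. If
$W=\emptyset$, there is nothing to decompose and the family of tops is empty,
so its multi-view $\{\Lit\}$ serves in place of $Y$.

Finally, suppose that $\Pi$ is objective, so that evaluation in a collection
changes nothing. Then $X=\ans(\Pi_U)$ is the only world view of the bottom.
Its family of tops has exactly one multi-view, since the defining union does
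not depend on $Y$. By Lemma~\ref{obj}, the collection displayed in Part 1 is
$\cons(\Pi)$. This gives Part 2, and together with (F2) it gives Part 1.
\end{proof}

The product is needed because safety can be invoked only for a collection that
is already at hand. In Part 1 the natural candidate is $W$, but we need safety
to learn that $W|_U=X$. The product has that projection by construction. The
next example shows that it may be larger than $W$.

\begin{example}
Let $U=\{a,\neg a,b,\neg b\}$ and let $\Pi$ consist of the rules
\[
a\oor b\leftarrow,\qquad c\leftarrow a,\qquad d\leftarrow b,\ Mc .
\]
The program is safe, since $\{c,d\}$ is closed under every evaluated top and
$\mathit{not}$ is absent. The bottom has the world view $X=\{\{a\},\{b\}\}$.
Its two tops are $\{c\leftarrow\}$ and $\{d\leftarrow Mc\}$, with multi-view
$Y=\{\{c\},\{d\}\}$. The product $V$ has four members, while the world view
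$W=\{\{a,c\},\{b,d\}\}$ has two. No subjective literal distinguishes $V$
from $W$.
\end{example}

\section{Splitting and Boundary Cases}

Watson restricts attention to finite languages without function symbols, and
in his conclusion he suggests that the theorem should extend to infinite world
views. The proof above neither counts anything nor extracts a minimal set from
a closed one. Theorem~\ref{main} therefore holds for arbitrary ground programs,
with safety ranging over all collections and multi-views over arbitrary
families. Over a finite language these are Watson's own definitions.

Rules with empty heads admit a second reading. Instead of rewriting them, one
may demand that $\Lit$ be closed like any other belief set, so that it violates
a rule such as $\leftarrow s$. Of the facts we used, only the second sentence
of (F2) is then lost. It served only to show that $\Lit\notin Z$ in Part 2.
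When $W\neq\emptyset$, the inclusion $X\subseteq Z$ puts a consistent set in
$Z$, and the first sentence of (F2) suffices. So under this reading the same
proof gives Part 1, and gives Part 2 for every nonempty $W$. The remaining case
is then false.

\begin{example}
Let $U=\{p,\neg p,q,\neg q\}$ and let $\Pi$ consist of the rules
\[
p\leftarrow\neg Mq,\qquad \neg p\leftarrow\neg Mq,\qquad \leftarrow s .
\]
Every evaluated top is $\{\leftarrow s\}$ and has the empty set as a belief
set, so $\Pi$ is safe. Under the second reading the empty collection is a world
view of $\Pi$, and it does not contain $\Lit$. But the bottom has no world view.
If $Mq$ is true in $X$, then $\ans(\Pi_U^X)=\{\emptyset\}$, in which $Mq$ is
false. If $Mq$ is false in $X$, then $\ans(\Pi_U^X)=\{\Lit\}$, in which $Mq$ is
true.
\end{example}

\section{Conclusion}

Watson's theorem for safe programs rests on three facts. Objective programs
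split, the program $\Pi^V$ depends only on the two projections of $V$, and, when
subjective literals are present, safety keeps every belief set of the bottom in
the first projection. Lemma~\ref{proj} combines them. Applied to a product it
assembles a world view, and applied to a world view it takes that view apart.

\end{document}
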